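# Own-Learning Selects Risk Dominance: The Implicit Selection Criteria of Meta-MAPG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-MAPG adds an own-learning and a peer-learning correction to multi-agent policy gradient. Recent work scores these corrections against an external criterion and concludes that only the peer term selects equilibria. We ask which criterion each correction follows by itself, when the unrolled learning is noisy and long enough to approach an equilibrium. In symmetric $N$-player Stag Hunts, each correction converges to an explicit multiple of the gradient of the basin-entry probability. From every initial policy, own-learning favours the risk-dominant equilibrium and full Meta-MAPG the payoff-dominant one. Peer-learning follows the difference of the two criteria, and can select an equilibrium that is dominated in both senses. The entry probabilities obey Kimura's fixation formula, up to a dimension-free error. In general smooth games, the criterion at an unstable equilibrium is a line integral along the escape curve. At the mixed equilibrium of every $2\times2$ coordination game, symmetric or not, the own-learning criterion is exactly Harsanyi–Selten risk dominance.

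## 1 Introduction

Shcherbinin et al. (2026) recast Meta-MAPG (Kim et al., 2021) as a mechanism for entering the basin of a preferred equilibrium. They fix an external criterion $W$ and compare policy gradient (PG) with three arms: own-only, peer-only and full. The own-learning correction vanishes at Nash equilibria, and their own-only arm matches PG in tabular experiments, so they attribute selection to peer-learning. The criterion $W$, however, never enters the updates. This suggests reversing the question: *which criterion does each arm implement?*

We answer this for long, noisy unrolls. Near a basin boundary, the unroll stretches a small set of initial policies along the whole curve joining two equilibria. Each correction therefore integrates a payoff gradient along that curve, and its value at the equilibria does not determine its effect. The own term integrates the effect of an agent's policy on its own payoff, which is what risk dominance measures. The peer term integrates the externality that the other agents impose on it.

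In symmetric Stag Hunts this gives a global result, at every positive noise level and with no alignment condition (Propositions 1–3). For general games we identify the criterion at an unstable equilibrium (Proposition 4), and evaluate it for two-player weighted potential games (Proposition 5). In a textbook Stag Hunt, the limiting formula turns a 50% chance of cooperation into 38% under own-only, 92% under peer-only and 88% under full Meta-MAPG. In a second game the roles reverse: own-learning carries the whole gain, and peer-learning works against it.

## 2 Related Work

**Opponent-aware learning.** The own term originates in Meta-PG (Al-Shedivat et al., 2018), and the peer term in LOLA (Foerster et al., 2018). Shcherbinin et al. (2026) study the enlargement of a certified ball under a local alignment condition, and leave the long-horizon role of own-learning open. Cooijmans et al. (2023) observe experimentally that far-sighted shaping leads to a Pareto-efficient equilibrium. Mahesh et al. (2026) design metrics that favour an equilibrium named in advance. We keep the algorithm fixed and derive the criterion of each component.

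**Routes to risk dominance.** Risk dominance (Harsanyi and Selten, 1988) also arises from rare mistakes (Kandori et al., 1993; Zhang et al., 2024), payoff uncertainty (Carlsson and van Damme, 1993) and perfect foresight (Matsui and Matsuyama, 1995; Hofbauer and Sorger, 1999). Here it comes from one term of a meta-gradient. Small noise alone splits evenly at the mixed equilibrium.

**Mathematical antecedents.** For suitable gradient flows on compact manifolds, Harvey and Lawson (2001) show that pulled-back differential forms concentrate on stable manifolds, weighted by their integrals over unstable manifolds. Proposition 1 adapts this idea to noisy discrete learning. Proposition 4 uses Poincaré's parametrisation of an unstable curve and the small-noise picture of Kifer (1981) and Bakhtin (2008). The function in Proposition 2 is due to Kimura (1962). Jiao et al. (2025) prove that guiding a diffusion along the gradient of a conditional expected reward improves that reward. Our proofs do not invoke these results.

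## 3 Problem Setup

### 3.1 Games and Noisy Policy Gradient

There are $N$ agents with joint parameter $\phi=(\phi^1,\dots,\phi^N)\in\mathbb R^d$, joint policy $\pi_\phi$ and values $V_i(\phi)$. The values may be those of a stochastic game and may include a regulariser. Write
$$v=(\nabla_{\phi^i}V_i)_{i=1}^N,\qquad f(\phi)=\phi+\alpha v(\phi),\qquad \ell=\sup\|Dv\|.$$
Noisy PG is the chain
$$\phi_{n+1}=f(\phi_n)+s_n\zeta_n. \tag{1}$$
We impose three conditions.

- **(RC1)** Each $V_i$ is $C^3$, with bounded derivatives of orders one to three.
- **(RC2)** The step size satisfies $0<\alpha\ell<1$.
- **(RC3)** The $\zeta_n$ are independent $N(0,I_d)$ vectors, and $s_n=\sigma\beta^n$ with $\sigma>0$ and $0<\beta<1$.

Condition (RC1) holds in normal-form games with softmax or Bernoulli-logit policies.

### 3.2 Robust Equilibria

**Definition 1 (Robust equilibrium).** An equilibrium is *robust* if it is either

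- (a) a sink, meaning a zero of $v$ at which $Df$ has spectral radius below one; or
- (b) a strict pure Nash equilibrium of a normal-form game with softmax or Bernoulli-logit policies.

Its *basin* is the set of $z$ for which $f^k(z)$ converges to it. In case (b), convergence is in policy space.

A *$\delta$-orbit from $z$* is a sequence with $|z_0-z|+\sum_k|z_{k+1}-f(z_k)|<\delta$.

**Lemma 1 (Capture).** *If $z$ lies in the basin of a robust equilibrium, then for some $\delta>0$ every $\delta$-orbit from $z$ converges to that equilibrium. The iterates $f^k$ converge to it uniformly on compact subsets of the basin.*

Appendix A contains the proof.

### 3.3 The Three Arms

Let $\Phi=\Phi_{n,L}(\phi)$ be the result of $L$ steps of (1), started from $\phi$ at time $n$. Agent $i$'s corrections are
$$M^A_{i,n,L}(\phi)=\mathbb E\big[(D_{\phi^i}\Phi)^\top\omega_i^A(\Phi)\big],\qquad A\in\{\mathrm{own},\mathrm{peer},\mathrm{full}\}. \tag{2}$$
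Here $\omega_i^{\rm full}=\nabla V_i$. The field $\omega_i^{\rm own}$ keeps block $i$ of $\nabla V_i$ and sets the other blocks to zero, and $\omega_i^{\rm peer}=\omega_i^{\rm full}-\omega_i^{\rm own}$.

These are the own- and peer-learning terms of Kim et al. (2021) for the inner loop (1). Intermediate episodes do not affect $\Phi$, so their score terms have mean zero, and the final episode gives (2).

Arm $A$ stacks the corrections and follows a shape-then-cool schedule with strength $\lambda>0$ and handoff time $T\ge1$:
$$\phi_{n+1}=f(\phi_n)+s_n\zeta_n+\tfrac{\lambda}{2}s_n^2\,M^A_{n,L}(\phi_n)\,\mathbf 1\{n<T\}. \tag{3}$$
Near a basin boundary, long-unroll corrections scale as $1/s_n$. The factor $s_n^2$ puts the shaping step on the scale of the noise.

**Definition 2 (Basin-entry probability).** Fix a target equilibrium $\pi^+$. Let $p^A_{\rm entry}$ be the probability that the policies generated by (3) converge to $\pi^+$. Let $h_n(\phi)$ be the same probability for (1), started from $\phi$ at time $n$. Thus $p^{\rm PG}_{\rm entry}=h_0(\phi_0)$.

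## 4 The Long-Unroll Decomposition

A *symmetric Stag Hunt* has $N\ge2$ agents and actions $C$ and $D$. Agent $i$ plays $C$ with probability $p_i=1/(1+e^{-\phi^i})$. Let $g(k)$ be the gain from choosing $C$ over $D$ when $k$ others choose $C$. We assume that $g$ is strictly increasing and never zero, and that $g(0)<0<g(N-1)$. The target is all-$C$. We make no assumption on which equilibrium pays more, or on the sign of spillovers.

Define the *scores*
$$\Delta^{\rm own}=\frac1N\sum_{k=0}^{N-1}g(k),\qquad \Delta^{\rm full}=V_i(\text{all-}C)-V_i(\text{all-}D),\qquad \Delta^{\rm peer}=\Delta^{\rm full}-\Delta^{\rm own}. \tag{4}$$
The full score is positive exactly when all-$C$ is payoff dominant. The own score is positive exactly when $C$ is the strict best reply to a uniform belief about the number of cooperating peers. For $N=2$ this is risk dominance. For larger $N$ it is the extension familiar from global games, and we use the same name.

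**Proposition 1 (Limits of the corrections).** *In a symmetric Stag Hunt, for every arm $A$, time $n$ and parameter $\phi$,*
$$\lim_{L\to\infty}M^A_{n,L}(\phi)=\Delta^A\,\nabla h_n(\phi).$$

Appendix B contains the proof.

All three corrections therefore become parallel to the gradient of the basin-entry probability. When risk dominance and payoff dominance disagree, own-learning and peer-learning point in opposite directions at every policy.

Noise matters here. Without it, at a symmetric policy, the own term equals $\partial_{\phi^i}(f^L)^i(\phi)\,v_i(f^L(\phi))$. This has the sign of $v_i(\phi)$, so it never carries a symmetric policy across the mixed equilibrium.

## 5 Basin Entry Under Each Correction

### 5.1 The Entry Law

Proposition 1 leads to the chain
$$\phi_{n+1}=f(\phi_n)+s_n\zeta_n+\tfrac\kappa2 s_n^2\nabla h_n(\phi_n)\,\mathbf 1\{n<T\}, \tag{5}$$
whose entry probability is $P_T(\kappa)=\mathbb E\,h_T(\phi_T)$. Put
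$$F_\kappa(x)=\frac{1-e^{-\kappa x}}{1-e^{-\kappa}},\qquad F_0(x)=x.$$
In population genetics, $F_\kappa(x)$ is the fixation probability of an allele with frequency $x$ and scaled advantage $\kappa$. The next result uses no game structure.

**Proposition 2 (Entry law).** *Assume (RC3). Let $f$ be a $C^2$ map with bounded second derivative, and suppose that $\|Df-I\|\le\varepsilon$ and $1/\beta\le1+\varepsilon$. Let $h_n(\phi)$ be the probability of a fixed tail event of the path (1), given $\phi_n=\phi$.*

*(i) **Direction.** Suppose that $Df$ has positive entries, that each $h_n$ is nondecreasing in every coordinate, and that $h_n$ tends to $1$ (respectively $0$) as all coordinates tend to $+\infty$ (respectively $-\infty$). Then $P_T(\kappa)-h_0(\phi_0)$ has the sign of $\kappa$. Moreover, $P_T(\kappa)\to1$ as $\kappa\to\infty$, and $P_T(\kappa)\to0$ as $\kappa\to-\infty$.*

*(ii) **Size.** Without the hypotheses of (i), there is a universal constant $C$ such that*
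$$\limsup_{T\to\infty}\big|P_T(\kappa)-F_\kappa(h_0(\phi_0))\big|\le C(1+|\kappa|)^3\sqrt\varepsilon .$$

Appendix C contains the proof. For a game we take $\varepsilon=\max(\alpha\ell,\,1/\beta-1)$. The error is then small for small steps and slow cooling, uniformly in $d$, $\sigma$ and $\phi_0$.

### 5.2 Selection in Stag Hunts

**Proposition 3 (Global selection).** *In a symmetric Stag Hunt, for every initial policy, arm, strength $\lambda$ and handoff time $T$,*
$$\lim_{L\to\infty}p^A_{\rm entry}=P_T(\lambda\Delta^A),$$
*and both parts of Proposition 2 apply. In particular, if $\Delta^A\ne0$, then $p^A_{\rm entry}-p^{\rm PG}_{\rm entry}$ has the sign of $\Delta^A$ for all large $L$.*

Appendix D contains the proof.

Let $L\to\infty$ and then $\lambda\to\infty$. From any initial policy, the own-only arm reaches the risk-dominant equilibrium with probability tending to one. Whenever defection is risk dominant, far-sighted own-learning strictly reduces cooperation.

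## 6 Implicit Criteria in General Games

### 6.1 The Criterion at a Fork

In an asymmetric game the agents may disagree about the equilibria, so their preferences must be weighted. We determine the weights at the unstable point where learning branches.

Let $\phi^\circ$ be a zero of $v$. Suppose that $J=Df(\phi^\circ)$ has an algebraically simple eigenvalue $\rho>1$, and that all other eigenvalues have smaller modulus. Choose right and left eigenvectors $e$ and $w=(w_1,\dots,w_N)$ with $|w|=1$ and $w\cdot e=1$. Appendix E shows that the *escape curve*
$$\gamma(y)=\lim_{m\to\infty}f^m(\phi^\circ+\rho^{-m}ye),\qquad y\in\mathbb R,$$
exists and is $C^1$, with $\gamma'(0)=e$ and $f(\gamma(y))=\gamma(\rho y)$.

**Definition 3 (Fork and score).** The point $\phi^\circ$ is a *fork* between robust equilibria with distinct policies $\pi^-$ and $\pi^+$ if $\gamma(y)$ lies in the basin of $\pi^\pm$ whenever $\pm y>0$. The score of arm $A$ is
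$$\Delta^A=\int_{-\infty}^{\infty}\sum_{i=1}^N|w_i|^2\,\omega_i^A(\gamma(y))\cdot\gamma'(y)\,dy, \tag{6}$$
provided that the improper integral converges at both ends.

The integral converges when both equilibria are sinks, since $\gamma$ then has finite length. In a symmetric Stag Hunt, (6) reduces to (4). The full score is the change along $\gamma$ in the weighted welfare $\sum_i|w_i|^2V_i$. The weight $|w_i|^2$ measures agent $i$'s influence on which branch is taken.

Let $\mathsf N$ be the standard normal distribution function, and put $\nu=(\rho^2-\beta^2)^{-1/2}$. For the scalar map $y\mapsto\rho y$ with $\sigma=1$, the probability that (1) tends to $+\infty$ is
$$h^\circ_n(y)=\mathsf N\big(y/(\nu\beta^n)\big).$$
Write $P_T^\circ(\kappa)$ for the entry probability of the corresponding chain (5). Both parts of Proposition 2 apply to it.

**Proposition 4 (Selection at a fork).** *Let $\phi^\circ$ be a fork at which $\Delta^A$ exists. Fix $x\in\mathbb R^d$, $\lambda$ and $T$. Run (3) from $\phi_0=\phi^\circ+\sigma x$ with unroll length*
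$$L=\lceil\log(1/\sigma)/\log\rho\rceil+K.$$
*Then, with the scalar chain started at $w\cdot x$,*
$$\lim_{K\to\infty}\limsup_{\sigma\to0}\big|p^A_{\rm entry}-P^\circ_T(\lambda\Delta^A)\big|=0 .$$

Appendix E contains the proof.

The first term of $L$ is the time that noise needs to escape from $\phi^\circ$. At $x=0$, PG chooses each branch with limiting probability $1/2$, and arm $A$ favours $\pi^+$ exactly when $\Delta^A>0$. By Proposition 2(ii), for large $T$ and small $\varepsilon$ its limiting entry probability approaches
$$F_{\lambda\Delta^A}(1/2)=\frac{1}{1+e^{-\lambda\Delta^A/2}}. \tag{7}$$
Each arm thus makes a logit choice between the two equilibria. The log-odds of own-only and peer-only add up to those of full Meta-MAPG.

### 6.2 Two-Player Games

The score (6) appears to depend on the shape of $\gamma$, which is rarely explicit. In two-player weighted potential games, the weights remove this dependence.

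**Proposition 5 (Own-learning implements risk dominance).** *Consider a two-player normal-form game.*

*(i) **Weighted potential games.** Use softmax or Bernoulli-logit policies. Suppose that $\nabla_{\phi^i}V_i=c_i\nabla_{\phi^i}\Psi$, where $c_i>0$ and $\Psi$ is the mixed extension of a potential. Put $\bar c=c_1c_2/(c_1+c_2)$. At every fork,*
$$\Delta^{\rm own}=\bar c\,\big(\Psi(\pi^+)-\Psi(\pi^-)\big),\qquad \Delta^{\rm full}=\bar c\sum_{i=1}^2\frac{V_i(\pi^+)-V_i(\pi^-)}{c_i}.$$

*(ii) **All $2\times2$ coordination games.** Use Bernoulli-logit policies. Let $\pi^+=(C,C)$ and $\pi^-=(D,D)$ be strict equilibria, at which agent $i$ loses $a_i$ and $b_i$ respectively by deviating. Then the mixed equilibrium is a fork, part (i) applies with $c_i=a_i+b_i$, and*
$$\Delta^{\rm own}=\frac{a_1a_2-b_1b_2}{a_1+b_1+a_2+b_2}.$$

Appendix F contains the proof.

The inequality $a_1a_2>b_1b_2$ is the Harsanyi–Selten condition for $\pi^+$ to risk-dominate $\pi^-$. Full Meta-MAPG compares welfare after dividing each agent's payoff by $a_i+b_i$. Both rankings are unchanged when one agent's payoffs are rescaled, although the learning dynamics change.

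## 7 Tabular Examples

The table lists the score of each arm for the target $(C,C)$. Parentheses give the limiting probability (7) at $\lambda=2$; these are evaluations of the formula. Symmetric payoffs are listed as $(u_{CC},u_{CD},u_{DC},u_{DD})$ for the row player.

| Game | Own-only | Peer-only | Full |
|---|---|---|---|
| Symmetric, $(4,0,3,2)$ | $-1/2$ (38%) | $5/2$ (92%) | $2$ (88%) |
| Symmetric, $(4,2,0,3)$ | $3/2$ (82%) | $-1/2$ (38%) | $1$ (73%) |
| $(5,1)$ at $CC$, $(2,3)$ at $DD$, otherwise $0$ | $-1/11$ (48%) | $-1/11$ (48%) | $-2/11$ (45%) |

**The peer term can select a doubly dominated equilibrium.** In the second game, $(C,C)$ is both payoff dominant and risk dominant. By Proposition 3, strong far-sighted peer-learning nevertheless selects $(D,D)$ from every initial policy. Full Meta-MAPG improves on PG only because of its own-learning term.

**Conflicts are settled by the Nash product.** If miscoordination pays zero, Proposition 5 gives $\Delta^{\rm full}=2\Delta^{\rm own}$. All three arms then favour the equilibrium with the larger product of payoffs. In the third game, a Battle of the Sexes, this is the equilibrium with the smaller total payoff.

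## 8 Conclusion and Limitations

Each arm of Meta-MAPG carries a selection criterion of its own. In the coordination games above, own-learning follows risk dominance and the full correction follows a weighted welfare. Peer-learning supplies the difference. An ablation that credits peer-learning in one game can therefore credit own-learning in another.

The analysis assumes additive isotropic Gaussian noise, the same noise law in the inner and outer loops, and exactly computed expected corrections. It gives no sample complexity and no convergence rate in $L$. It does not address short unrolls, and so does not contradict the experiments of Shcherbinin et al. (2026). The symmetric results are global and hold at any fixed noise level. The asymmetric results concern starts within $O(\sigma)$ of a fork, with limits taken in the stated order. We do not claim that the same criterion governs other parts of an asymmetric basin boundary.

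## Appendix A. Proof of Lemma 1: Capture

The map $f$ is Lipschitz, so for small $\delta$ a $\delta$-orbit stays close to the unperturbed orbit for any fixed number of steps. It therefore suffices to argue near the equilibrium. Near a sink, $f$ is a contraction in a suitable norm, which gives both claims.

At a strict equilibrium $a^*$, consider the margins $m=\log(\pi_i(a_i^*)/\pi_i(a))$ for $a\ne a_i^*$. They are linear in $\phi$. When all margins exceed a large $m_0$, every such $a$ has advantage at most $-c<0$. The softmax gradient for $a$ is $\pi_i(a)$ times its advantage, and the gradient for $a_i^*$ is positive. Hence $f$ raises each margin by at least $c'e^{-m}$ for some $c'>0$. The same bound holds for a Bernoulli logit. This gives uniform convergence on the region.

Now take an orbit that starts with margins above $m_0+1$ and has small total perturbation. It stays in the region. Each margin is nondecreasing up to a summable error, so it has a limit. The lower bound on the increments excludes a finite limit. ∎

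## Appendix B. Proof of Proposition 1: Limits of the Corrections

### Step 1: Structure of the update

We have $v_i=p_i(1-p_i)G(p_{-i})$, where $G(p_{-i})$ is the expected value of $g$ against the other agents. The function $G$ is symmetric and has positive partial derivatives. With (RC2), this shows that $Df$ has positive entries.

Also $v=\nabla\Psi$, where the bounded function $\Psi$ is the expectation of $\sum_{k<n_C}g(k)$ and $n_C$ is the number of cooperators.

The function $\bar G(p)=G(p,\dots,p)$ has a unique zero $p^\circ$. Let $\phi^\circ$ be the corresponding symmetric parameter. Then
$$Dv(\phi^\circ)=\tfrac{\mu}{N-1}(\mathbf 1\mathbf 1^\top-I)\quad\text{for some }0<\mu\le\ell .$$
Thus $Df(\phi^\circ)$ expands the diagonal and contracts its orthogonal complement. The map $f$ preserves the diagonal. It raises every logit at points coordinatewise above $\phi^\circ$, and lowers every logit at points below $\phi^\circ$.

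In Steps 2–4, fix vectors $\eta_k$ with $\sum_k|\eta_k|<\infty$. Set $Z_0(z)=z$ and $Z_{k+1}(z)=f(Z_k(z))+\eta_k$.

### Step 2: Every orbit converges to a symmetric equilibrium

By (RC2),
$$\Psi(Z_{k+1})\ge\Psi(Z_k)+\tfrac\alpha2|v(Z_k)|^2-\sup|v|\,|\eta_k|,$$
so $v(Z_k)\to0$.

As a function of $p\in[0,1]^N$, the field $v$ has finitely many zeros. Indeed, at a zero, each interior coordinate satisfies $G(p_{-i})=0$. Since $p_i>p_j$ implies $G(p_{-i})<G(p_{-j})$, the interior coordinates are equal. There cannot be exactly one of them, because $g$ never vanishes. If there are at least two, the face of the cube determines their common value.

The increments of the orbit tend to zero, so its policies converge to one of these zeros. If $G(p_{-i})<0$ at the limit, then $Z^i_k$ is eventually nonincreasing up to a summable error, which forces $p_i=0$ there. Likewise $G(p_{-i})>0$ forces $p_i=1$. Hence $p_i>p_j$ would give $G(p_{-i})\ge0\ge G(p_{-j})$, a contradiction. The limit is therefore $P(z)\mathbf 1$, with $P(z)\in\{0,p^\circ,1\}$.

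### Step 3: Compact sets approach the diagonal uniformly

Call $\max_ip_i-\min_ip_i$ the *spread*, and fix $\theta>0$. Call an orbit *trapped* if its logits are all above $R$ or all below $-R$, and its remaining perturbations total less than $1$. By Step 1, for large $R$, a trapped orbit has spread at most $\theta$ forever.

We claim that, for small $\delta$, every $\delta$-orbit from $\phi^\circ$ also has spread at most $\theta$ forever. Let $\Pi$ be the projection orthogonal to the diagonal. Since $f$ preserves the diagonal,
$$\Pi f(z)=\int_0^1\Pi\,Df(z-t\Pi z)\,\Pi z\,dt .$$
Hence $|\Pi f(z)|\le|\Pi z|$ on a ball of some radius $r_0$ about $\phi^\circ$. A $\delta$-orbit therefore has $|\Pi z_k|\le\delta$ up to and including its first exit from this ball.

If it exits, it does so within $\delta$ of a diagonal point whose distance from $\phi^\circ$ lies in $[r_0/2,3r_0]$. There is an $m$ such that $f^m$ takes the logits of all such points beyond $\pm(R+1)$. For those $m$ steps the $\delta$-orbit stays within $2^{m+1}\delta$ of the diagonal orbit. It is then trapped, which proves the claim.

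By Step 2, from some time onward the orbit of any $z$ is either trapped or a $\delta$-orbit from $\phi^\circ$. At a fixed time, both conditions are open in $z$. Compactness shows that the spread of $Z_k(z)$ tends to zero uniformly on compact sets.

### Step 4: The mixed equilibrium attracts a null set

Suppose that the orbits of $z$ and $z+t\mathbf 1$ both tend to $\phi^\circ$, where $t>0$. Their difference $d_k$ has positive entries. Near $\phi^\circ$, the column sums of $Df$ exceed one, so $\mathbf 1\cdot d_k$ is eventually increasing. This contradicts $d_k\to0$.

The Borel set $\{P=p^\circ\}$ thus meets each line parallel to $\mathbf 1$ at most once, and has measure zero.

### Step 5: Integration along the unrolled curve

Fix $n$ and $i$. Take $\eta_k=s_{n+1+k}\zeta_{n+1+k}$, which is almost surely summable. Let $q$ be the density of $s_n\zeta_n$, and put $\Omega_k(z)=DZ_k(z)^\top\omega^A_i(Z_k(z))$. Then $M^A_{i,n,k+1}(\phi)$ is coordinate $i$ of
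$$Df(\phi)^\top\,\mathbb E\int\Omega_k(z)\,q(z-f(\phi))\,dz. \tag{8}$$

Fix a coordinate $j$, and let $\bar z$ be $z$ with that coordinate set to zero. Let $I_k(z)$ be the line integral of $\Omega_k$ along the segment from $\bar z$ to $z$. Then $\partial_jI_k=(\Omega_k)_j$.

For the own arm, $I_k(z)=\int G(p_{-i})\,dp_i$ along the image of the segment under $Z_k$. Since $DZ_k$ has nonnegative entries, $p_i$ is monotone along this curve. Hence $|I_k|\le\max|g|$. By Step 3, we may replace $G(p_{-i})$ by $\bar G(p_i)$ with an error tending to zero. Therefore
$$I_k(z)\to\Gamma(P(z))-\Gamma(P(\bar z)),\qquad \Gamma(p)=\int_0^p\bar G. \tag{9}$$
Each binomial weight $\binom{N-1}{k}p^k(1-p)^{N-1-k}$ integrates to $1/N$, so $\Gamma(1)=\Delta^{\rm own}$.

For the full arm, $I_k$ is a difference of two values of $V_i$. It is again bounded. It satisfies (9) with $\Gamma(p)$ equal to the payoff at the symmetric policy $p$ minus the payoff at all-$D$, so $\Gamma(1)=\Delta^{\rm full}$.

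Integrate by parts in coordinate $j$ and apply dominated convergence. The term $\Gamma(P(\bar z))$ does not depend on $z_j$, so it contributes zero. By Step 4, $\Gamma(P(z))=\Delta^A\mathbf 1\{P(z)=1\}$ almost everywhere. Thus
$$\mathbb E\int(\Omega_k)_j(z)\,q(z-f(\phi))\,dz\;\longrightarrow\;-\Delta^A\int h_{n+1}(z)\,\partial_jq(z-f(\phi))\,dz .$$
Since $h_n(\phi)=\int h_{n+1}(z)q(z-f(\phi))\,dz$, the vector (8) tends to $\Delta^A\nabla h_n(\phi)$. The peer arm follows by subtraction. ∎

## Appendix C. Proof of Proposition 2: Entry Law

The Markov property gives $h_n(\phi)=\mathbb Eh_{n+1}(f(\phi)+s_n\zeta_n)$. By Gaussian smoothing, each $h_n$ is $C^2$ with bounded first and second derivatives.

### Step 1: Direction

Under the hypotheses of (i), $\nabla h_{n+1}$ is continuous, nonnegative and not identically zero. Hence $\nabla h_n=Df^\top\mathbb E\nabla h_{n+1}(f+s_n\zeta_n)$ has positive entries.

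Drive (1) and (5) with the same noise. For $\kappa>0$, induction shows that the iterate of (5) is strictly larger in every coordinate at times $1,\dots,T$. Therefore $P_T(\kappa)>h_0(\phi_0)$. The same comparison from time $1$ gives $P_T(\kappa)\ge P_1(\kappa)$. As $\kappa\to\infty$, all coordinates of $\phi_1$ tend to $+\infty$, so $P_1(\kappa)\to1$. The case $\kappa<0$ is symmetric. This proves (i).

### Step 2: Brownian interpolation

For (ii), the case $\kappa=0$ is immediate. Since $F_\kappa(x)=1-F_{-\kappa}(1-x)$, passing to the complementary event lets us assume $\kappa>0$. Put $\bar\kappa=1+\kappa$. We may assume that $\bar\kappa^3\sqrt\varepsilon$ is below a small universal constant, since otherwise the bound is trivial. All constants in this appendix are universal.

Run (5) with no handoff; this does not change the law of $\phi_T$. Write $\zeta_n=B_{n+1}-B_n$ for a Brownian motion $B$. Put $\hat m_n=s_n\nabla h_n(\phi_n)$ and $u_n=\frac\kappa2\hat m_n$. For $n\le t<n+1$, define
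$$Y_t=f(\phi_n)+s_n\big(B_t-B_n+(t-n)u_n\big),\qquad H_t(y)=\mathbb E\,h_{n+1}\big(y+s_n\sqrt{n+1-t}\,\zeta\big),$$
where $\zeta\sim N(0,I_d)$, and
$$X_t=H_t(Y_t),\qquad m_t=s_n\nabla H_t(Y_t),\qquad Q_t=s_n^2\nabla^2H_t(Y_t).$$
The process $X$ is continuous, lies in $[0,1]$ and satisfies $X_n=h_n(\phi_n)$. Since $H$ solves the backward heat equation, Itô's formula gives, on each unit interval,
$$dX_t=m_t\cdot(dB_t+u_n\,dt),\qquad dm_t=Q_t(dB_t+u_n\,dt). \tag{10}$$
At integer times, $\hat m_n=Df(\phi_n)^\top m_n$ and $m_{n-}=\hat m_n/\beta$. Hence
$$|\hat m_n-m_n|\le\varepsilon|m_n|,\qquad |m_{n-}|\le(1+\varepsilon)^2|m_n|. \tag{11}$$

### Step 3: A uniform gradient bound

The vector $m_n$ is a function of $\phi_n$ alone. To bound it, start from any $\phi_n$ and temporarily set all $u_k=0$. Then $X$ is a martingale, and $m$ is a martingale on each unit interval. By (11), $\mathbb E|m_{k+1}|^2\ge(1+\varepsilon)^{-4}\mathbb E|m_k|^2$. A variable in $[0,1]$ has variance at most $1/4$, so
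$$\frac14\ge\int_n^\infty\mathbb E|m_t|^2dt\ge|m_n|^2\sum_{j\ge0}(1+\varepsilon)^{-4j}\ge\frac{|m_n|^2}{4\varepsilon}.$$
Thus $|m_n|^2\le\varepsilon$ at every state. In the shaped chain it follows that $|u_n|^2\le\kappa^2\varepsilon\le1$.

### Step 4: Energy estimates

For the shaped chain, define the finite quantities
$$E=\int_0^T\mathbb E|m_t|^2dt,\qquad S=\sum_{n<T}\mathbb E|m_n|^2,$$
$$D=\int_0^T\mathbb E\|Q_t\|_F^2dt,\qquad R=\int_0^T\mathbb E|m_t-\hat m_{\lfloor t\rfloor}|^2dt .$$
By (10), $\mathbb E|m_t-m_n|^2\le4\int_n^{n+1}\mathbb E\|Q\|_F^2$ for $t\in[n,n+1)$. With (11), this gives
$$S\le2E+8D,\qquad R\le2\varepsilon^2S+8D .$$

The drift of $|m_t|^2$ is $\|Q_t\|_F^2+2m_t\cdot Q_tu_n$, which is at least $\frac12\|Q_t\|_F^2-2\kappa^2\varepsilon|m_t|^2$. Integrate over each interval and sum. By (11) and Step 3, the boundary terms total at most
$$((1+\varepsilon)^4-1)S+(1+\varepsilon)^4\varepsilon .$$
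Therefore $\frac12D\le2\kappa^2\varepsilon E+5\varepsilon S+2\varepsilon$. For small $\varepsilon$, these inequalities imply
$$D+R\le C\bar\kappa^2\varepsilon(1+E).$$

The drift of $X_t^2$ is $|m_t|^2+\kappa X_t\,m_t\cdot\hat m_n$, and $m_t\cdot\hat m_n\ge-\frac14|m_t-\hat m_n|^2$. Hence
$$E\le1+\tfrac\kappa4R\le1+C\bar\kappa^3\varepsilon(1+E).$$
We conclude that $E\le3$, $S\le C$ and $R\le C\bar\kappa^2\varepsilon$, uniformly in $T$.

### Step 5: The approximate martingale

We have $F_\kappa''=-\kappa F'_\kappa$ and $0<F'_\kappa\le\bar\kappa$ on $[0,1]$. By (10) and Cauchy–Schwarz,
$$\big|\mathbb EF_\kappa(X_T)-F_\kappa(X_0)\big|=\frac\kappa2\left|\int_0^T\mathbb E\big[F'_\kappa(X_t)\,m_t\cdot(\hat m_{\lfloor t\rfloor}-m_t)\big]dt\right|\le\bar\kappa^2\sqrt{ER}\le C\bar\kappa^3\sqrt\varepsilon .$$

The relative entropy of the shaped law of $(\phi_1,\dots,\phi_T)$ with respect to its law under (1) is $\frac12\sum_{n<T}\mathbb E|u_n|^2\le\kappa^2S$. This is bounded in $T$, so the likelihood ratios are uniformly integrable. The law of the whole shaped path is therefore absolutely continuous with respect to that of (1).

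Under (1), Lévy's zero–one law shows that $h_n(\phi_n)$ tends almost surely to $0$ or $1$. The same then holds for the shaped chain. Since $F_\kappa$ fixes $0$ and $1$, we get $\mathbb EF_\kappa(X_T)-\mathbb EX_T\to0$. Finally, $\mathbb EX_T=P_T(\kappa)$, which proves (ii). ∎

## Appendix D. Proof of Proposition 3: Global Selection

By Proposition 1, the joint density of $(\phi_1,\dots,\phi_T)$ under (3) converges pointwise to its density under (5) with $\kappa=\lambda\Delta^A$. Scheffé's lemma gives convergence in total variation. Hence $p^A_{\rm entry}=\mathbb Eh_T(\phi_T)\to P_T(\kappa)$.

It remains to check the hypotheses of Proposition 2(i). The entries of $Df$ are positive, so a common-noise coupling shows that $h_n$ is nondecreasing. Suppose that every logit exceeds that of $\phi^\circ$ by more than $1+\sum_{k\ge n}s_k|\zeta_k|$. Then the orbit stays above $\phi^\circ+\mathbf 1$, and Step 2 of Appendix B shows that it tends to all-$C$. The sum is almost surely finite, so $h_n\to1$ as all logits tend to $+\infty$. The limit at $-\infty$ is symmetric. ∎

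## Appendix E. Proof of Proposition 4: Selection at a Fork

Translate so that $\phi^\circ=0$. In Steps 1–3, use a norm in which $\|J\|=\rho$. Such a norm exists because $\rho$ is simple and strictly dominant, and for the same reason $\rho^{-k}J^k\to ew^\top$. Constants may depend on the game and on $\alpha$. By (RC1), $Df$ is Lipschitz, and
$$|f(z)-Jz|\le C|z|^2,\qquad\|Df(z)-J\|\le C\min(1,|z|).$$

### Step 1: Estimates during escape

For $t>0$, let $z_0=tx$ and $z_{k+1}=f(z_k)+t\eta_k$. Put
$$U=1+|x|+\sum_k|\eta_k|<\infty,\qquad Y=w\cdot\Big(x+\sum_{k\ge0}\rho^{-k-1}\eta_k\Big).$$
Variation of constants gives
$$\rho^{-k}z_k=t\rho^{-k}\Big(J^kx+\sum_{j<k}J^{k-1-j}\eta_j\Big)+O\Big(\sum_{j<k}\rho^{-j}|z_j|^2\Big).$$
By induction, $|z_k|\le2Ut\rho^k$ as long as $Ut\rho^k\le c$, for a small constant $c>0$. Hence $\min(1,|z_k|)\le C\min(1,Ut\rho^k)$ for all $k$. Every product of consecutive factors $\rho^{-1}Df(z_k)$ with $k<L$ therefore has norm at most
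$$\exp\Big(C\sum_{k<L}\min(1,Ut\rho^k)\Big)\le C'(1+Ut\rho^L)^{C'}. \tag{12}$$

In the range $Ut\rho^k\le c$, the same estimates give
$$\frac{z_k}{t\rho^k}=Ye+o(1)+O(U^2t\rho^k),\qquad \rho^{-k}\frac{\partial z_k}{\partial z_0}=ew^\top+o(1)+O(Ut\rho^k). \tag{13}$$
The terms $o(1)$ vanish as $k\to\infty$, uniformly in $t$ and in bounded $x$.

### Step 2: The escape curve

Put $\psi_m(x)=f^m(\rho^{-m}x)$. By (12), the derivatives $D\psi_m$ are uniformly bounded on bounded sets. The $k$th factor of $D\psi_m$ is Lipschitz there with constant $O(\rho^{k-m})$. Summing over $k$ and using (12) again shows that the $D\psi_m$ are uniformly Lipschitz on bounded sets.

Since $\psi_{m+1}(ye)=\psi_m(ye+O(\rho^{-m}))$, the functions $y\mapsto\psi_m(ye)$ converge locally uniformly. By Arzelà–Ascoli, their derivatives also converge locally uniformly. The limit $\gamma$ is therefore $C^1$, with $\gamma'(0)=e$ and $f(\gamma(y))=\gamma(\rho y)$.

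### Step 3: The unroll follows the escape curve

Let $t\to0$ with $t\rho^L\to r\in(0,\infty)$. Fix a large $m$ and apply (13) at $k=L-m$. The perturbations in the last $m$ steps tend to zero. Hence, for some $\xi=rYe+O(\rho^{-m})+o(1)$,
$$z_L=\psi_m(\xi)+o(1),\qquad \frac{\partial z_L}{\partial x}=r\,D\psi_m(\xi)\big(ew^\top+O(\rho^{-m})\big)+o(1).$$
Letting $m\to\infty$ gives, locally uniformly in $x$,
$$z_L\to\gamma(rY),\qquad \partial z_L/\partial x\to r\gamma'(rY)w^\top. \tag{14}$$

### Step 4: The limiting correction

Fix $K$. Every sequence $\sigma\to0$ has a subsequence along which $\sigma\rho^L\to r\in[\rho^K,\rho^{K+1}]$. Work along such a subsequence, and put $r_n=\beta^nr$.

Apply (14) to the inner loop at time $n$, with $t=s_n$ and $\eta_k=\beta^k\zeta_{n+k}$. Then $Y=w\cdot x+\nu Z$, where $Z$ is standard normal. The variable $U$ has all moments and $\omega_i^A$ is bounded. Thus (12) justifies dominated convergence, and
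$$s_nM^A_{i,n,L}(s_nx)\to w_i\,\mathbb E\big[r_n\gamma'(r_nY)\cdot\omega_i^A(\gamma(r_nY))\big]$$
locally uniformly in $x$.

Let $\Lambda(y)$ be the integral in (6) taken from $0$ to $y$. It is bounded, and $\Lambda(\infty)-\Lambda(-\infty)=\Delta^A$. Gaussian integration by parts gives
$$s_n\,w\cdot M^A_{n,L}(s_nx)\to\chi_{r_n}(w\cdot x),\qquad \chi_r(y):=\nu^{-1}\mathbb E\big[Z\,\Lambda(r(y+\nu Z))\big].$$
By dominated convergence,
$$\chi_r(y)\to\Delta^A\nu^{-1}\mathsf N'(y/\nu)\quad\text{locally uniformly as }r\to\infty. \tag{15}$$

### Step 5: The outer loop

By Step 4 and induction, $\phi_n/\sigma$ converges pathwise for each $n\le T$. The limits $y_n=\lim w\cdot\phi_n/\sigma$ satisfy $y_0=w\cdot x$ and
$$y_{n+1}=\rho y_n+\beta^n\,w\cdot\zeta_n+\tfrac\lambda2\beta^n\chi_{r_n}(\beta^{-n}y_n). \tag{16}$$

After the handoff the chain follows (1). By (14), $\phi_{T+L}\to\gamma(r_TY)$, where now $Y=\beta^{-T}y_T+\nu Z$ and $Z$ is independent of $y_T$. Almost surely $Y\neq0$, and the total noise after time $T+L$ tends to zero. By Lemma 1, for small $\sigma$ the outcome is $\pi^+$ if $Y>0$ and $\pi^-$ if $Y<0$. Hence $p^A_{\rm entry}\to\mathbb Eh_T^\circ(y_T)$ along the subsequence.

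As $r\to\infty$, (15) shows that the last term of (16) tends to $\frac{\lambda\Delta^A}2\beta^{2n}(h_n^\circ)'(y_n)$. So (16) converges pathwise to the scalar chain (5), and $\mathbb Eh_T^\circ(y_T)\to P_T^\circ(\lambda\Delta^A)$. Every subsequential limit has $r\ge\rho^K$, which proves the stated double limit. ∎

## Appendix F. Proof of Proposition 5: Own-Learning Implements Risk Dominance

### Step 1: The weights at a fork

At a zero of $v$ in $\mathbb R^d$, each agent plays every action with positive probability and is indifferent among them. Each $V_i$ is therefore constant in $\phi^i$ when the other agent stays at $\phi^\circ$. Hence, for some matrix $H$,
$$Dv(\phi^\circ)=\begin{pmatrix}0&c_1H\\ c_2H^\top&0\end{pmatrix}.$$
With $\mu=(\rho-1)/\alpha>0$, the left eigenvector satisfies $\mu w_1=c_2Hw_2$ and $\mu w_2=c_1H^\top w_1$. It follows that
$$c_1|w_1|^2=\frac{c_1c_2}{\mu}\,w_1^\top Hw_2=c_2|w_2|^2 .$$
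Since $|w|=1$, we obtain $|w_i|^2=\bar c/c_i$.

### Step 2: The integrands are gradients

With these weights,
$$\sum_i|w_i|^2\omega_i^{\rm own}=\bar c\,\nabla\Psi,\qquad\sum_i|w_i|^2\omega_i^{\rm full}=\bar c\,\nabla(V_1/c_1+V_2/c_2).$$
Apply Lemma 1 to the compact sets $\gamma(\pm[1,\rho])$, and use $f(\gamma(y))=\gamma(\rho y)$. This shows that the policy at $\gamma(y)$ tends to $\pi^\pm$ as $y\to\pm\infty$. Integrating along $\gamma$ proves (i). The peer integral converges by subtraction.

### Step 3: Two actions

Put $c_i=a_i+b_i$. Then $\partial V_1/\partial p_1=c_1(p_2-b_1/c_1)$, and similarly for agent 2. The game therefore has the weighted potential
$$\Psi=(p_1-b_2/c_2)(p_2-b_1/c_1),\qquad \Psi(\pi^+)-\Psi(\pi^-)=\frac{a_1a_2-b_1b_2}{c_1c_2}.$$

At the mixed equilibrium, $H$ is a positive scalar. The eigenvalues of $J$ are $1\pm\alpha H\sqrt{c_1c_2}$, and we may take $e$ with positive entries. For small $y>0$, the point $\gamma(y)$ lies coordinatewise above $\phi^\circ$. That region is invariant and contains no zero of $v$, and $f$ raises both logits there. Each agent's gain from $C$ stays bounded away from zero along such an orbit, so both logits tend to $+\infty$.

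The relation $f(\gamma(y))=\gamma(\rho y)$ extends this to all $y>0$. The case $y<0$ is symmetric. The mixed equilibrium is thus a fork, and (ii) follows from (i). ∎
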